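# When Is an Infinite Expected Reward Attained?

Claude

*Autonomous unpublished manuscript*

## A Least Fixed Point Characterization for Finitely Branching MDPs and Games, with an Application to Positive Almost-Sure Termination

**Abstract.** The maximal total expected reward of a Markov decision process (MDP) is the least fixed point of its Bellman operator. Where this fixed point is $\infty$, it does not tell us whether any scheduler collects an infinite expected reward, or what such a scheduler must remember. We answer both questions for countable, finitely branching MDPs with rewards in $[0,\infty]$.

For deterministic schedulers, we solve Bellman's equations over the *long ray*, a chain of $\omega_1$ copies of the non-negative reals with a top element. The least solution is the top element exactly where $\infty$ is attained, and a step counter with one bit of memory then suffices. This also holds in turn-based stochastic games. It yields a one-step proof rule and a compositional calculus, both sound and complete for positive almost-sure termination of pGCL programs against deterministic schedulers.

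For randomized schedulers in MDPs, we determine exactly where memoryless ones attain $\infty$. If rewards measure runtime, they do so at every state of infinite value. For such rewards, randomization thus removes the finiteness assumption from Ornstein's theorem on uniformly near-optimal memoryless schedulers. For general rewards this fails, even with finite memory.

## 1 Introduction

A probabilistic program with nondeterministic choices has one expected runtime for each scheduler that resolves those choices. Verification usually studies the supremum of these numbers. If the supremum is infinite, there are two possibilities. Either some scheduler makes the program run infinitely long on average, or all expected runtimes are finite but have no common bound.

**MDP.** Batz, Kaminski, Matheja, and Winkler [3] prove that maximal expected rewards are least fixed points of Bellman operators even if they are infinite. They give two MDPs of value $\infty$. A deterministic scheduler attains the value in one of them but not in the other, and the fixed point does not see the difference. They also ask whether memoryless schedulers suffice once infinite values are admitted [3, Section 7].

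For *approaching* the value from one state, the answer is yes. Verscht et al. [16, Lemma 4.1] show this for programs, and we recall a short argument in Lemma 1. For finite values, however, much more is true. By Ornstein's theorem [14], one memoryless scheduler earns a $(1-\varepsilon)$-fraction of the value from all states. Any positive fraction of $\infty$ is $\infty$, so extending this theorem requires us to understand *attainment*.

**PP.** The same distinction appears for probabilistic programs. A program is *positively almost-surely terminating* (PAST) if every deterministic scheduler has finite expected runtime. Ranking supermartingales are complete for proving that the supremum is finite [2, 8], but they are incomplete for PAST [7].

Majumdar and Sathiyanarayana [12] show that PAST is $\Pi^1_1$-complete and that reasoning about it requires ordinals. They give a complete rule for programs in a normal form, where every coin flip either continues or immediately ends the execution. Other programs must first be transformed. To our knowledge, neither a complete one-step rule for arbitrary pGCL programs nor a compositional calculus for PAST was known.

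**FP.** We keep Bellman's equations and change the domain of their fixed points. The single point $\infty$ becomes many ordered copies of the non-negative reals, followed by a top element. One new arithmetic rule is needed: averaging *two* infinite values gives a value larger than both. The reason is that a deterministic scheduler can cash in on one outcome of a coin flip and keep waiting on the other.

**Goal of this Paper.** We characterize where infinite expected rewards are attained, and by which schedulers. As in [3], all models are countable and finitely branching, with rewards in $[0,\infty]$.

**Contributions and Outline.** Sections 2 and 3 fix notation, and Section 4 introduces the new domain.

- Our main result, Theorem 2 in Section 5, characterizes attainment by deterministic schedulers as a least fixed point. It also covers turn-based games. From each state, either the minimizer keeps the expected reward finite against all deterministic opponents without using memory, or the maximizer makes it infinite with a step counter and one bit. Neither a step counter nor finite memory suffices alone.
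- Theorem 3 in Section 6 characterizes attainment by memoryless randomized schedulers in MDPs, and shows that finite memory adds nothing. Corollary 1 is the resulting form of Ornstein's theorem for runtime-like rewards, with no finiteness assumption.
- Sections 7 and 8 derive a rule and a calculus that are sound and complete for PAST, for programs with both maximizing and minimizing choices. Completeness is semantic: invariants are arbitrary functions of the program state.

**Origins of this Paper.** The setting and the outline of the soundness proof for our calculus come from [3]. Combining ordinals with supermartingales to prove PAST is due to [12]. Our additions are the treatment of arbitrary coin flips, the fixed point formulation, and the second player. Brázdil, Kučera, and Novotný [6] proved that total reward games have a value, which does not decide attainment.

It is classical that randomization helps to attain $\infty$ [4, Chapter 9]. Schedulers that work in phases with a step counter and one bit appear in [10]. Fixing a memoryless scheduler on growing sets of states is Ornstein's technique. The closest relatives of Corollary 1 that we know are the uniform stability theorems of [1, 5]. These derive uniform bounds from positive recurrence under each stationary control, assuming irreducibility or non-degeneracy.

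## 2 Markov Decision Processes and Games

**Definition 1 (Games and MDPs).** A *game* consists of:

1. a countable set $S$ of states, each owned by player Max or player Min;
2. a finite, non-empty set $\mathrm{Act}(s)$ of actions for each state $s$;
3. for each $a\in\mathrm{Act}(s)$, a probability distribution $P(s,a,\cdot)$ on $S$ with finite support $\mathrm{Succ}_a(s)$;
4. a reward function $\mathrm{rew}\colon S\to[0,\infty]$.

An *MDP* is a game in which Max owns every state.

A *path* is a sequence $s_0a_0s_1a_1\ldots$ with $s_{n+1}\in\mathrm{Succ}_{a_n}(s_n)$. A state $s$ *reaches* $t$ if a finite path, possibly without transitions, leads from $s$ to $t$. We write $\operatorname{opt}$ for $\max$ at states of Max and for $\min$ at states of Min. In examples, $\bot$ is an absorbing state with reward $0$.

**Definition 2 (Schedulers).** A *scheduler* for a player maps each finite path ending in a state of that player to a distribution over its actions. It is *deterministic* if it never randomizes, and *memoryless* if it depends only on the last state.

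A scheduler with *finite memory* keeps one of finitely many modes. It draws its action depending on the mode and the state. After each transition, it draws its next mode depending on the mode and the transition. *One bit* means two modes. With a *step counter*, both draws may also depend on the number of steps taken.

In an MDP, our deterministic schedulers correspond to the schedulers of [3].

## 3 Expected Rewards

**Definition 3 (Expected Rewards).** For schedulers $\sigma$ of Max and $\tau$ of Min, $\mathrm{ER}_{\sigma,\tau}(s)$ is the expectation of $\sum_{n\ge0}\mathrm{rew}(s_n)$ when the play starts in $s_0=s$. In MDPs we omit $\tau$. Throughout, $0\cdot\infty=0$.

The ordinary Bellman operator on functions $w\colon S\to[0,\infty]$ is

$$\Psi(w)(s)=\mathrm{rew}(s)+\operatorname*{opt}_{a\in\mathrm{Act}(s)}\sum_t P(s,a,t)\,w(t).$$

Put $V_n=\Psi^n(0)$. By finite branching, $\Psi$ is continuous, so $V=\sup_nV_n$ is its least fixed point. We call $V(s)$ the *value* of $s$.

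In an MDP, $V_n(s)$ is the maximal expected reward from the first $n$ states, and $V(s)=\sup_\sigma\mathrm{ER}_\sigma(s)$ [3, Section 6]. Randomization does not raise this supremum, since by induction $V_n$ bounds randomized schedulers too.

We use two classical results, but only in Section 6.

**Theorem 1 (Ornstein [14]; see also [11, 15]).** Consider a countable MDP.

1. If $V$ is finite everywhere and $0<\varepsilon<1$, some memoryless deterministic $\sigma$ satisfies $\mathrm{ER}_\sigma\ge(1-\varepsilon)V$ at all states.
2. If some scheduler reaches a given target from $s$ with probability one, then a memoryless deterministic scheduler does.

The next lemma is elementary, and we claim no novelty for it.

**Lemma 1 (Approaching the Value).** In every MDP, $V(s)$ is the supremum of $\mathrm{ER}_\sigma(s)$ over memoryless deterministic $\sigma$.

*Proof.* Let $K<V(s)$ and choose $n$ with $V_n(s)>K$. This inequality survives truncating the rewards at a large constant and discounting them by a factor close to one. A discounted MDP with bounded rewards and finite action sets has an optimal memoryless deterministic scheduler [15, Section 6.2]. Its original expected reward is at least its discounted one, which exceeds $K$. ∎

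**Example 1 (Two Ladders).** The following MDPs are essentially Figures 2 and 1 of [3]. Both have states $s_i$ with reward $0$ and exits $e_i$ with reward $i$, for $i\in\mathbb N$. Every exit leads to $\bot$, and action $L$ moves from $s_i$ to $s_{i+1}$.

In the first ladder, action $R$ moves from $s_i$ to $e_i$. Then $V(s_i)=\infty$, but every deterministic scheduler has finite expected reward.

In the second ladder, $R$ moves to $e_i$ or $s_{i+1}$ with probability $1/2$ each. Playing $R$ exactly at the powers of two yields infinite expected reward. ◁

## 4 The Long Ray

**Definition 4 (Long Ray).** Let $\omega_1$ be the set of countable ordinals. The *long ray* is

$$\mathbb L=\{\langle\alpha,x\rangle\mid\alpha<\omega_1,\ 0\le x<\infty\}\cup\{\top\}.$$

Pairs are ordered lexicographically, and $\top$ is greatest. We call $\alpha$ the *rank* of $\langle\alpha,x\rangle$ and identify a real number $x$ with $\langle0,x\rangle$.

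This is a complete lattice. To see this, take a non-empty set of pairs. If its ranks are unbounded in $\omega_1$, its supremum is $\top$. Otherwise, let $\alpha$ be the supremum of its ranks, and let $x$ be the supremum of its real components at rank $\alpha$, with $\sup\emptyset=0$. Its supremum is $\langle\alpha,x\rangle$ if $x<\infty$, and $\langle\alpha+1,0\rangle$ otherwise.

**Definition 5 (Arithmetic).** For $r\in[0,\infty)$, put $r+\langle\alpha,x\rangle=\langle\alpha,r+x\rangle$. Put $r+\ell=\top$ if $r=\infty$ or $\ell=\top$.

Let $p_1,\ldots,p_k>0$ sum to one. The *mean* $\bigoplus_ip_i\ell_i$ is $\top$ if some $\ell_i$ is $\top$. Otherwise, write $\ell_i=\langle\alpha_i,x_i\rangle$ and $\alpha=\max_i\alpha_i$, and put

$$\bigoplus_i p_i\ell_i=\begin{cases}\langle\alpha,\ \sum_ip_ix_i\rangle&\text{if at most one }\alpha_i\text{ is positive},\\ \langle\alpha+1,\ 0\rangle&\text{otherwise.}\end{cases}$$

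Addition is clearly monotone. For the mean, the only non-trivial case is that one argument increases in rank. If all other arguments have rank $0$, the rank of the mean increases. Otherwise, the new mean is at least $\langle\alpha+1,0\rangle$, and the old mean was at most that.

**Definition 6 (Transfinite Bellman Operator).** For $w\colon S\to\mathbb L$, put

$$\Phi(w)(s)=\mathrm{rew}(s)+\operatorname*{opt}_{a\in\mathrm{Act}(s)}\ \bigoplus_{t\in\mathrm{Succ}_a(s)}P(s,a,t)\,w(t).$$

By the Knaster–Tarski theorem, $\Phi$ has a least fixed point, which we denote by $v$. Moreover, *Park induction* holds: $\Phi(w)\le w$ implies $v\le w$. We never use continuity of $\Phi$.

**Lemma 2 (Conservativity).** If $V(s)<\infty$, then $v(s)=V(s)$. If $V(s)=\infty$, then $v(s)\ge\langle1,0\rangle$.

*Proof.* Let $\kappa\colon\mathbb L\to[0,\infty]$ fix the reals and send everything else to $\infty$. It commutes with addition, means, minima, and maxima, so $\kappa\circ\Phi(w)=\Psi(\kappa\circ w)$. Hence $\kappa\circ v$ is a fixed point of $\Psi$, and $V\le\kappa\circ v$.

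Conversely, let $w$ equal $V$ where $V$ is finite, and $\top$ elsewhere. Then $\kappa\circ\Phi(w)=V$, which gives $\Phi(w)\le w$. Thus $v\le w$. ∎

**Example 2 (Separating the Ladders).** In the first ladder, assigning $\langle1,0\rangle$ to every $s_i$ and the real values to all other states gives a fixed point. By Lemma 2, $v(s_i)=\langle1,0\rangle$.

In the second ladder, suppose some $v(s_i)$ is below $\top$. From there on, the ranks of the $v(s_i)$ do not increase, so they are eventually constant. The real components then satisfy both $x_i\ge x_{i+1}$ and $x_i\ge i/2$, which is impossible. Hence $v(s_i)=\top$. ◁

## 5 Attained Infinite Rewards via Least Fixed Points

We treat the states below $\top$ first and the states at $\top$ second.

### 5.1 Certificates of Finiteness

**Definition 7 (Certificates).** A *certificate* consists of a set $D$ of states with finite rewards, a rank function $\rho\colon D\to\omega_1$, and a function $f\colon D\to[0,\infty)$, subject to the following requirement. Call an action $a$ at $s\in D$ *good* if $\mathrm{Succ}_a(s)\subseteq D$ and one of these conditions holds:

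- **(Descend)** All $a$-successors have rank below $\rho(s)$.
- **(Stay)** All $a$-successors have rank at most $\rho(s)$, at most one of them has positive rank, and $f(s)\ge\mathrm{rew}(s)+\sum_tP(s,a,t)f(t)$.

At states of Max in $D$, all actions must be good. At states of Min in $D$, some action must be good.

For $\rho=0$, this is an ordinary inductive upper bound on the value.

**Lemma 3 (Soundness of Certificates).** Let $\tau$ be a memoryless deterministic scheduler of Min that chooses good actions on $D$. Then $\mathrm{ER}_{\sigma,\tau}(s)<\infty$ for all $s\in D$ and all deterministic $\sigma$.

*Proof.* Plays from $D$ use only good actions. They stay in $D$, and their ranks never increase. We use transfinite induction on $\alpha=\rho(s)$.

If $\alpha=0$, the inequality in (Stay) holds at every step of every play. Induction on the horizon gives $\mathrm{ER}_{\sigma,\tau}(s)\le f(s)$.

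Let $\alpha>0$. A good action at a state of rank $\alpha$ has at most one successor of rank $\alpha$, and both schedulers are deterministic. So the paths of positive probability from $s$ that remain at rank $\alpha$ are the prefixes of a single path $\pi$.

Suppose $\pi$ is finite. Then every play enters a smaller rank along one of finitely many finite paths, each of finite reward. After any such path, $\sigma$ continues as a deterministic scheduler. By the induction hypothesis, each continuation has finite expected reward.

Suppose $\pi$ is infinite. Then every action on $\pi$ satisfies (Stay), and every step that leaves $\pi$ enters rank $0$. So the inequality in (Stay) again holds at every step of every play, and $\mathrm{ER}_{\sigma,\tau}(s)\le f(s)$. ∎

### 5.2 Inexhaustible Sets

In this subsection we make all states of infinite reward absorbing. This changes neither $\Phi$, nor $\Psi$, nor any expected reward.

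**Definition 8 (Inexhaustible Sets).** Let $X\subseteq S$, and call an action *live* if it has a successor in $X$. The set $X$ is *persistent* if every state of Max in $X$ has a live action and every state of Min in $X$ has only live actions.

For persistent $X$, a state $s\in X$, and a live action $a$, put

$$Q_{s,a}(w,w')=\max_{t\in\mathrm{Succ}_a(s)\cap X}\Big(P(s,a,t)\,w(t)+\sum_{t'\ne t}P(s,a,t')\,w'(t')\Big).$$

Define functions $u_n\colon X\to[0,\infty]$ by

$$u_0=0,\qquad u_{n+1}(s)=\mathrm{rew}(s)+\operatorname*{opt}_{a\text{ live}}Q_{s,a}(u_n,V_n).$$

A persistent set $X$ is *inexhaustible* if $\sup_nu_n(s)=\infty$ for all $s\in X$.

Intuitively, $u_n$ is what Max can earn in $n$ steps while keeping one designated branch of the play inside $X$. By induction, $u_n$ is non-decreasing in $n$.

**Lemma 4 (Exploiting an Inexhaustible Set).** Let $X$ be inexhaustible. Then Max has a deterministic scheduler $\sigma$ with a step counter and one bit such that $\mathrm{ER}_{\sigma,\tau}(s)=\infty$ for all $s\in X$ and all schedulers $\tau$.

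*Proof.* Assume $X\ne\emptyset$ and list it as $z_0,z_1,\ldots$, allowing repetitions. We divide time into phases $[m_k,m_{k+1})$, starting with $m_0=0$.

Given $m_k$, let $D_k$ be the finite set of states reachable from $z_0,\ldots,z_k$ within $m_k$ steps. Let $p_k$ be the least positive transition probability from a state of $D_k$. Choose $n_k\ge1$ with

$$u_{n_k}(s)\ge k\,p_k^{-m_k}\qquad\text{for all }s\in X\cap D_k,$$

and put $m_{k+1}=m_k+n_k$.

The bit is initially on. At time $m\in[m_k,m_{k+1})$ in state $s$, let $j=m_{k+1}-m-1$.

- *Bit on.* If Max owns $s$, it chooses a live action maximizing $Q_{s,a}(u_j,V_j)$. Whichever player chose the action $a$, the bit stays on exactly if the next state is a fixed maximizer $t$ in $Q_{s,a}(u_j,V_j)$.
- *Bit off.* If Max owns $s$, it chooses an action maximizing $\sum_tP(s,a,t)V_j(t)$. The bit stays off.

A play from $X$ is in $X$ as long as the bit is on, so these rules are well defined for it. In all other situations, $\sigma$ is arbitrary.

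Fix any $\tau$. By induction on $j$, the conditional expected reward at times $m,\ldots,m_{k+1}-1$ is at least $V_{j+1}(s)$ if the bit is off, and at least $u_{j+1}(s)$ if it is on.

Start in $z_i$ and let $k\ge i$. With probability at least $p_k^{m_k}$, the bit is still on at time $m_k$, and the state then lies in $X\cap D_k$. So phase $k$ alone contributes expected reward at least $k$. As $k$ is arbitrary, $\mathrm{ER}_{\sigma,\tau}(z_i)=\infty$. ∎

The next lemma is where we need $v$ to be the *least* fixed point.

**Lemma 5 (The Top Is Inexhaustible).** The set $X=\{s\mid v(s)=\top\}$ is inexhaustible.

*Proof.* A mean is $\top$ only if one of its arguments is. Since $v=\Phi(v)$ and states of infinite reward are absorbing, $X$ is persistent. Put $u=\sup_nu_n$. Finite sums, minima, and maxima commute with increasing limits, so

$$u(s)=\mathrm{rew}(s)+\operatorname*{opt}_{a\text{ live}}Q_{s,a}(u,V)\qquad\text{for all }s\in X.\tag{1}$$

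Let $E=\{s\in X\mid u(s)<\infty\}$. As $S$ is countable, some countable ordinal $\alpha>0$ exceeds all ranks that $v$ takes outside $X$. Define

$$w(s)=\begin{cases}\langle\alpha,u(s)\rangle&\text{if }s\in E,\\ v(s)&\text{otherwise.}\end{cases}$$

We show $\Phi(w)\le w$. Park induction then gives $v\le w$, which forces $E=\emptyset$.

Since $w\le v$, we have $\Phi(w)(s)\le v(s)=w(s)$ for $s\notin E$. Now let $s\in E$, so that $\mathrm{rew}(s)\le u(s)<\infty$.

Consider a live action $a$ with $Q_{s,a}(u,V)<\infty$, and an $a$-successor $t\in X$. Then $u(t)<\infty$, so $t\in E$. Every other $a$-successor $t'$ has $V(t')<\infty$. By Lemma 2, it lies outside $X$ and has $w(t')=V(t')$. Therefore

$$\bigoplus_{t'\in\mathrm{Succ}_a(s)}P(s,a,t')\,w(t')=\langle\alpha,\ Q_{s,a}(u,V)\rangle.\tag{2}$$

If Min owns $s$, apply (2) to an action attaining the minimum in (1). This gives $\Phi(w)(s)\le\langle\alpha,u(s)\rangle$.

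If Max owns $s$, then (2) applies to every live action, by (1). Any other action has only successors of rank below $\alpha$, so its mean is at most $\langle\alpha,0\rangle$. Again $\Phi(w)(s)\le\langle\alpha,u(s)\rangle$. ∎

### 5.3 The Characterization

**Theorem 2 (Attainment via Least Fixed Points).** Consider a countable, finitely branching game with rewards in $[0,\infty]$. For every state $s$, the following are equivalent:

1. $(\operatorname{lfp}\Phi)(s)<\top$.
2. The state $s$ belongs to the set $D$ of some certificate.
3. Min has a memoryless deterministic scheduler $\tau$ with $\mathrm{ER}_{\sigma,\tau}(s)<\infty$ for all deterministic $\sigma$.
4. For every deterministic $\sigma$ with a step counter and one bit, some $\tau$ satisfies $\mathrm{ER}_{\sigma,\tau}(s)<\infty$.

In particular, an MDP has a deterministic scheduler with infinite expected reward from $s$ if and only if $(\operatorname{lfp}\Phi)(s)=\top$.

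*Proof.* For $1\Rightarrow2$, let $D=\{t\mid v(t)<\top\}$ and write $v=\langle\rho,f\rangle$ on $D$. Rewards on $D$ are finite. Take $t\in D$. Let $a$ be any action if Max owns $t$, and a minimizing action if Min does. Then

$$\mathrm{rew}(t)+\bigoplus_{t'\in\mathrm{Succ}_a(t)}P(t,a,t')\,v(t')\le v(t).$$

So all $a$-successors lie in $D$ and have rank at most $\rho(t)$. If none has rank $\rho(t)$, then (Descend) holds. Otherwise, the second case of Definition 5 would give rank $\rho(t)+1$. Hence the first case applies, and (Stay) holds.

Lemma 3 gives $2\Rightarrow3$, and $3\Rightarrow4$ is immediate. If $v(s)=\top$, then Lemmas 4 and 5 refute statement 4. ∎

The proof is uniform. One scheduler of Min works at all states below $\top$, and one scheduler of Max works at all others.

**Example 3 (Neither Resource Suffices Alone).** In both MDPs below, $e_i$ has reward $4^i$, and all other states except $\bot$ have reward $1$. Action $R$ moves from $s_i$ to $e_i$. We start in $s_0$.

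*Finite memory fails.* Let $L$ move from $s_i$ to $s_{i+1}$ or $\bot$, and let $e_i$ move to $s_0$ or $\bot$, each with probability $1/2$. Split a play into rounds at its visits to $s_0$. A round that aims at exit $i$ has expected reward at least $2^i$ and is followed by another round with positive probability. Hence sufficiently fast-growing exits attain $\infty$.

For a deterministic finite-memory scheduler, the mode at the start of a round determines the exit, if any. The expected reward per round is therefore bounded. Another round follows with probability at most $1/2$, so the total is finite.

*A step counter fails.* Now let $e_i$ move to $\bot$. Let $L$ move to $\bot$ with probability $1/2$, and to each of $s_i'$ and $s_i''$ with probability $1/4$. Both of these states move to $s_{i+1}$.

All $s_i$ have infinite value. If $v(s_0)<\top$, the ranks of the $v(s_i)$ would decrease strictly forever, by the second case of Definition 5. So $v(s_0)=\top$. However, $s_i$ is visited only at time $2i$. A deterministic scheduler with only a step counter thus uses at most one exit and has finite expected reward. ◁

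## 6 Existence of Memoryless Schedulers for Infinite Rewards

We now consider MDPs and allow randomization. Let $I=\{s\mid V(s)=\infty\}$. Every state that reaches $I$ belongs to $I$. So a play that has left $I$ never returns.

For finite $F\subseteq S$, let $V_F(c)$ be the supremum, over all schedulers, of the expected reward collected from $c$ strictly before the first time $n\ge1$ with $s_n\in F$. If there is no such time, the entire play counts.

**Definition 9 (Pumps and Non-Zeno Rewards).** A state $c$ is a *pump* if $\mathrm{rew}(c)>0$ and some scheduler started in $c$ returns to $c$ with probability one. Let $W\subseteq I$ consist of the states $s$ satisfying at least one of the following:

- **(W1)** $s$ reaches a pump.
- **(W2)** For every finite $F\subseteq S$, $s$ reaches some $c$ with $V_F(c)=\infty$.

The reward function is *non-Zeno* if every infinite path inside $I$ has infinite total reward.

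Runtime rewards are non-Zeno, since every non-terminating execution takes infinite time.

**Theorem 3 (Memoryless Attainment).** Consider a countable, finitely branching MDP with rewards in $[0,\infty]$, and let $0<\varepsilon<1$.

1. There is a memoryless scheduler $\sigma$, randomizing only on $I$, with $\mathrm{ER}_\sigma=\infty$ on $W$ and $\mathrm{ER}_\sigma\ge(1-\varepsilon)V$ on $S\setminus I$.
2. From any state outside $W$, every randomized finite-memory scheduler has finite expected reward.
3. If the reward function is non-Zeno, then $W=I$.

The proof is in Appendix A. Its central observation is that, under (W2), fixing distributions of full support at finitely many states never makes the value finite.

**Corollary 1 (Ornstein's Theorem without Finiteness).** In the setting of Theorem 3, suppose the reward function is non-Zeno. Then some memoryless randomized $\sigma$ satisfies

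$$\mathrm{ER}_\sigma(s)\ge(1-\varepsilon)\,V(s)\qquad\text{for all }s\in S,$$

including the states of infinite value. For arbitrary rewards, the same holds for a randomized scheduler whose only memory is a step counter.

*Proof.* The first claim combines parts 1 and 3. For the second, apply part 1 to the MDP on $S\times\mathbb N$ that counts steps. It suffices to verify (W2) at each of its states of infinite value.

This is immediate if a state of infinite reward is reachable. Otherwise, every reachable state of infinite value has a successor of infinite value. We can therefore reach such a state $c$ whose counter exceeds all counters in $F$. There, $V_F(c)=V(c)=\infty$. ∎

Example 3 shows that randomization is necessary. The first claim also needs both non-Zeno rewards and the restriction to one player.

**Example 4 (Zeno Rewards).** A state $c$ has reward $1$ and moves to $s_0$. All other rewards are $0$. Action $L$ moves from $s_i$ to $s_{i+1}$. Action $R$ moves to $\bot$ with probability $2^{-i-1}$, and otherwise to $c$.

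Playing $R$ at $s_k$ in round $k$ visits $c$ infinitely often with positive probability. So $V(c)=\infty$, and this value is attained. Yet there is no pump, and $V_{\{c\}}\le1$. Hence $W=\emptyset$, and every finite-memory scheduler has finite expected reward.

Add states $t_k$ that move to $c$ with probability $2^{-k}$ and otherwise to $\bot$. They all have value $\infty$. Under any fixed finite-memory scheduler, their expected rewards tend to $0$. ◁

**Example 5 (Two Players).** At $c_i$, Max moves either to $d_i$ or to an exit with reward $4^i$, followed by $\bot$. At $d_i$, Min either returns to $c_i$ or *advances*, moving to $c_{i+1}$ or $\bot$ with probability $1/2$ each. All $c_i$ and $d_i$ have reward $1$.

Exiting only at $c_n$ guarantees at least $2^n$ from $c_0$, so $V(c_0)=\infty$. Now fix a memoryless scheduler of Max. Min advances to the first $c_i$ with positive exit probability and then always returns. If there is no such state, Min always advances. Either way, the expected reward is finite. ◁

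## 7 Probabilistic Programs

We use pGCL [13] with reward statements as in [3], and with both a maximizing choice $\sqcup$ and a minimizing choice $\sqcap$:

$$\begin{aligned}C::={}&\mathtt{skip}\mid x:=A\mid\mathtt{reward}(r)\mid C;C\mid\{C\}[p]\{C\}\mid\{C\}\sqcup\{C\}\mid\{C\}\sqcap\{C\}\\&\mid\mathtt{if}\,(B)\,\{C\}\,\mathtt{else}\,\{C\}\mid\mathtt{while}\,(B)\,\{C\}.\end{aligned}$$

Program states $\nu$ assign non-negative rationals to the finitely many variables of the program. Probabilities are rational, and rewards are non-negative rationals or $\infty$.

We assume that every probabilistic choice has $0<p<1$ and syntactically different branches. In the semantics of [3], any other probabilistic choice has a single successor and can be replaced by that branch.

The *operational game* has configurations $(C,\nu)$, final configurations $(\Downarrow,\nu)$, and $\bot$. Its transitions are the usual ones:

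- Atomic statements move to a final configuration, with assignments updating $\nu$. Final configurations move to $\bot$.
- Choices and conditionals move to the selected branch.
- A loop moves to its body followed by the loop if the guard holds, and to a final configuration otherwise.
- $(C_1;C_2,\nu)$ has the owner, reward, and actions of $(C_1,\nu)$. Each successor $(C_1',\nu')$ is replaced by $(C_1';C_2,\nu')$, and each successor $(\Downarrow,\nu')$ by $(C_2,\nu')$.

Sequential compositions aside, Min owns exactly the $\sqcap$-configurations, and the only non-zero rewards are the rewards $r$ of $(\mathtt{reward}(r),\nu)$.

**Definition 10 (PAST).** A program is *timed* if every non-terminating execution collects infinite reward, for instance because each loop body begins with $\mathtt{reward}(1)$. A timed program $C$ is *PAST on $\nu$* if some scheduler $\tau$ of Min satisfies $\mathrm{ER}_{\sigma,\tau}(C,\nu)<\infty$ for all deterministic schedulers $\sigma$ of Max.

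Without $\sqcap$, this is the notion from the introduction.

## 8 A Weakest Preexpectation Calculus for PAST

**Definition 11 (Transfinite Weakest Preexpectations).** For a function $Y$ from program states to $\mathbb L$, define $\mathrm{twp}[C](Y)$ as follows. All operations are pointwise.

| $C$ | $\mathrm{twp}[C](Y)$ |
|---|---|
| $\mathtt{skip}$ | $Y$ |
| $x:=A$ | $Y[x/A]$ |
| $\mathtt{reward}(r)$ | $r+Y$ |
| $C_1;C_2$ | $\mathrm{twp}[C_1](\mathrm{twp}[C_2](Y))$ |
| $\{C_1\}[p]\{C_2\}$ | $p\,\mathrm{twp}[C_1](Y)\oplus(1-p)\,\mathrm{twp}[C_2](Y)$ |
| $\{C_1\}\sqcup\{C_2\}$ | $\max(\mathrm{twp}[C_1](Y),\mathrm{twp}[C_2](Y))$ |
| $\{C_1\}\sqcap\{C_2\}$ | $\min(\mathrm{twp}[C_1](Y),\mathrm{twp}[C_2](Y))$ |
| $\mathtt{if}\,(B)\,\{C_1\}\,\mathtt{else}\,\{C_2\}$ | $\mathrm{twp}[C_1](Y)$ on $B$, and $\mathrm{twp}[C_2](Y)$ elsewhere |
| $\mathtt{while}\,(B)\,\{C'\}$ | the least $J$ that equals $\mathrm{twp}[C'](J)$ on $B$, and $Y$ elsewhere |

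By structural induction, these transformers are monotone, so the least fixed points exist. The rules are those of the calculi in [3, 9], evaluated in $\mathbb L$.

Park induction gives the familiar loop rule. If $\mathrm{twp}[C'](J)\le J$ on $B$ and $Y\le J$ elsewhere, then $J$ bounds the preexpectation of the loop.

**Lemma 6 (Operational Correspondence).** In the operational game, $\mathrm{twp}[C](0)(\nu)=v(C,\nu)$.

The proof is in Appendix B.

**Theorem 4 (Soundness and Completeness for PAST).** Let $C$ be a timed program and $\nu$ a program state.

1. $C$ is PAST on $\nu$ if and only if $\mathrm{twp}[C](0)(\nu)<\top$. Equivalently, some certificate contains $(C,\nu)$.
2. Suppose $C$ contains no $\sqcap$. Then $\mathrm{twp}[C](0)(\nu)$ is a real number if and only if every memoryless randomized scheduler has finite expected runtime from $(C,\nu)$. In that case, it equals the supremum of the expected runtimes over all schedulers.

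*Proof.* Part 1 follows from Lemma 6 and Theorem 2, because PAST lies between statements 3 and 4 of that theorem.

For part 2, an infinite path from $(C,\nu)$ inside $I$ avoids $\bot$, so it is a non-terminating execution. The rewards on the reachable part of the operational MDP are therefore non-Zeno. Apply Lemma 6, Lemma 2, and Corollary 1. ∎

**Example 6 (Proving and Refuting PAST).** Let $y$ range over the natural numbers.

```
while (c = 1) {
  reward(1);
  { {y := 4y} [1/2] {c := 0; y := 0} }  ⊔  { c := 0 }
};
while (y > 0) { reward(1); {y := y - 1} [1/2] {skip} }
```

The second loop has expected runtime $2y$. For $c=1$ and $y\ge1$, taking the right branch after $n$ iterations gives expected runtime at least $2^n$. So the value is $\infty$, and no ranking supermartingale exists.

For the first loop, let $J$ be $\langle1,2\rangle$ where $c=1$, and $2y$ elsewhere. This is an invariant, since

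$$1+\max\big(\tfrac12\langle1,2\rangle\oplus\tfrac12\,0,\ \ 2y\big)=1+\langle1,1\rangle=\langle1,2\rangle.$$

Hence the program is PAST.

Now insert `{skip} [1/2] {skip; skip}` at the start of the first loop body. For $c=1$ and $y\ge1$, a preexpectation below $\top$ at $y$ would have a strictly larger rank than the one at $4y$. Ordinals cannot descend forever, so the preexpectation is $\top$. The modified program is not PAST, although the new coin changes no variable. ◁

Read literally, Definition 10 is a $\Sigma^1_2$ condition. Our characterization shows that the second player does not raise the $\Pi^1_1$ upper bound of [12].

**Corollary 2 (Complexity).** For timed programs with both kinds of choice, over a fixed language of computable expressions and guards, PAST is a $\Pi^1_1$ condition.

*Proof.* Make the states of infinite reward absorbing. By Lemmas 4 and 5 and Theorem 2, PAST fails exactly if some inexhaustible set $X$ contains $(C,\nu)$. Each $u_n(s)$ is rational or $\infty$ and is computable from $X$. So being inexhaustible is an arithmetical property of $X$, and failure of PAST is $\Sigma^1_1$. ∎

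## 9 Conclusion

For countable, finitely branching MDPs with rewards in $[0,\infty]$, infinite expected rewards are attained as follows.

| Schedulers | Attain $\infty$ exactly where | Sufficient memory |
|---|---|---|
| deterministic | $\operatorname{lfp}\Phi=\top$ | step counter and one bit |
| randomized | $V=\infty$ | step counter |
| randomized, non-Zeno rewards | $V=\infty$ | none |
| randomized with finite memory | (W1) or (W2) holds | none |

The first row extends to turn-based games and makes Park induction a complete method for PAST. We have not treated infinite branching, and we do not claim that the schedulers or invariants constructed here are computable.

## References

1. Arapostathis, A., Borkar, V.S.: Uniform recurrence properties of controlled diffusions and applications to optimal control. SIAM J. Control Optim. 48 (2010)
2. Avanzini, M., Dal Lago, U., Yamada, A.: On probabilistic term rewriting. Sci. Comput. Program. 185 (2020)
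3. Batz, K., Kaminski, B.L., Matheja, C., Winkler, T.: J-P: MDP. FP. PP. arXiv:2411.16564 (2024)
4. Bertsekas, D.P., Shreve, S.E.: Stochastic Optimal Control: The Discrete-Time Case. Academic Press (1978)
5. Borkar, V.S.: Uniform stability of controlled Markov processes. In: System Theory: Modeling, Analysis and Control. Kluwer (2000)
6. Brázdil, T., Kučera, A., Novotný, P.: Determinacy in stochastic games with unbounded payoff functions. MEMICS (2012)
7. Ferrer Fioriti, L.M., Hermanns, H.: Probabilistic termination: soundness, completeness, and compositionality. POPL (2015)
8. Fu, H., Chatterjee, K.: Termination of nondeterministic probabilistic programs. VMCAI (2019)
9. Kaminski, B.L., Katoen, J.-P., Matheja, C., Olmedo, F.: Weakest precondition reasoning for expected runtimes of randomized algorithms. J. ACM 65 (2018)
10. Kiefer, S., Mayr, R., Shirmohammadi, M., Totzke, P.: Büchi objectives in countable MDPs. ICALP (2019)
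11. Kiefer, S., Mayr, R., Shirmohammadi, M., Wojtczak, D.: Parity objectives in countable MDPs. LICS (2017)
12. Majumdar, R., Sathiyanarayana, V.R.: Positive almost-sure termination: complexity and proof rules. POPL (2024)
13. McIver, A., Morgan, C.: Abstraction, Refinement and Proof for Probabilistic Systems. Springer (2005)
14. Ornstein, D.: On the existence of stationary optimal strategies. Proc. Amer. Math. Soc. 20, 563–569 (1969)
15. Puterman, M.L.: Markov Decision Processes. Wiley (1994)
16. Verscht, L., Mertens, H., Batz, K., Junges, S., Kaminski, B.L., Katoen, J.-P.: Multiobjective preexpectation reasoning for probabilistic programs. arXiv:2608.13268 (2026)

## A Proof of Theorem 3

Given a finite set $F$, an *excursion* is the part of a play from one visit to $F$ up to, but excluding, the next visit. It is infinite if there is no next visit. Its conditional expected reward is at most $V_F(c)$, where $c$ is its first state. Enlarging $F$ does not increase $V_F$.

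### A.1 Constructing the Scheduler (Part 1)

*States of finite value.* The set $S\setminus I$ is closed under successors. On it, let $\sigma$ be the scheduler from Theorem 1(1).

*Pumps.* List the pumps as $c_0,c_1,\ldots$. For each $c_i$, redirect the transitions into $c_i$ to a fresh target and apply Theorem 1(2). This gives a memoryless deterministic $\sigma_i$ under which $c_i$ is recurrent. Let $B_i$ be its recurrent class. Then $\mathrm{ER}_{\sigma_i}=\infty$ on $B_i$, and so $B_i\subseteq I$.

At a state of $B=\bigcup_iB_i$, let $\sigma$ follow $\sigma_i$ for the least $i$ such that $B_i$ contains the state. Then $\mathrm{ER}_\sigma=\infty$ on $B$, by induction on this index. Indeed, the play either enters an earlier class with positive probability, or almost surely follows $\sigma_i$ forever.

On $I\setminus B$, the scheduler $\sigma$ will give every action positive probability. A state satisfying (W1) then reaches $B$ with positive probability and has infinite expected reward.

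*The remaining states.* Let $S'$ be the set of states that reach no pump. It is closed under successors and disjoint from $B$. Every state of $W\cap S'$ satisfies (W2).

We treat the pairs $(s,K)\in(W\cap S')\times\mathbb N$ one after another. At each stage, $\sigma$ has been fixed on a finite subset $F$ of $I\cap S'$, with full support. We extend it to finitely many more states so that every completion satisfies $\mathrm{ER}_\sigma(s)\ge K$.

1. Add $s$ to $F$. For each state of $F$ that $s$ reaches, also add the states of one path from $s$ to it. All new states lie in $I\cap S'$, and we let $\sigma$ be uniform on them. Now every state of $F$ that $s$ reaches is reachable from $s$ inside $F$.

2. By (W2), $s$ reaches some $c$ with $V_F(c)=\infty$. The last state of $F$ on a path from $s$ to $c$ also has infinite $V_F$, because the rest of that path avoids $F$. So we may assume $c\in F$. Every completion reaches $c$ from $s$ with positive probability. If $\mathrm{rew}(c)=\infty$, this stage is finished.

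3. Otherwise, by finite branching, $c$ has a successor $t\notin F$ with $V_F(t)=\infty$. There is $\delta>0$, determined by the choices on $F$, such that every completion reaches $t$ from $s$ with probability at least $\delta$.

4. Form an MDP $\mathcal N$ by making the states of $F$ absorbing with reward $0$, and by keeping only the action of $\sigma$ at each state outside $I$. Since $F\subseteq I$, a play that leaves $I$ never visits $F$ again. Switching to $\sigma$ at that moment retains at least a $(1-\varepsilon)$-fraction of the remaining expected reward. So $t$ has value at least $(1-\varepsilon)V_F(t)=\infty$ in $\mathcal N$.

5. By Lemma 1, some memoryless deterministic scheduler $\sigma'$ of $\mathcal N$ collects more than $K/\delta$ from $t$, in expectation, within some number $n$ of steps. Let $H$ be the finite set of states in $I\setminus F$ that are reachable from $t$ in $\mathcal N$ within $n$ steps. Then $H\subseteq S'$.

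6. On $H$, let $\sigma$ follow $\sigma'$ with probability $1-\eta$ and choose uniformly with probability $\eta$. In $\mathcal N$, every path from $t$ with at most $n$ steps keeps at least $(1-\eta)^n$ times its probability under $\sigma'$. For small $\eta>0$, every completion therefore has $\mathrm{ER}_\sigma(t)\ge K/\delta$ in the original MDP, and so $\mathrm{ER}_\sigma(s)\ge K$. Add $H$ to $F$.

No choice is ever revised. After all stages, let $\sigma$ be uniform wherever it is still undefined. Then $\mathrm{ER}_\sigma=\infty$ on all of $W$. ∎

### A.2 Finite Memory Outside $W$ (Part 2)

Let $s\notin W$. Choose a finite set $F\ni s$ such that $V_F$ is finite at all states that $s$ reaches.

A finite-memory scheduler induces a Markov chain on pairs of states and modes. Every reachable recurrent pair has reward $0$, since otherwise $s$ would reach a pump. Splitting the play into excursions gives

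$$\mathrm{ER}_\sigma(s)=\sum_{(c,m)}G(c,m)\,R(c,m).$$

The sum ranges over the finitely many reachable pairs with $c\in F$. Here $G(c,m)$ is the expected number of visits to $(c,m)$, and $R(c,m)\le V_F(c)<\infty$ is the expected reward of an excursion from it.

For transient pairs, $G$ is finite. For recurrent pairs, $R=0$, because their entire class has reward $0$. So the sum is finite. ∎

### A.3 Non-Zeno Rewards (Part 3)

Let $s\in I$ violate (W2). We show that $s$ reaches a pump. Restrict the MDP to the states that $s$ reaches, and choose a finite set $F\ni s$ with $V_F$ finite everywhere.

Let $Z_n$ be the set of states from which some scheduler surely stays in $I$ for $n$ steps, and put $Z=\bigcap_nZ_n$. As action sets are finite, every state of $Z$ has an action whose successors all lie in $Z$.

Suppose $F\cap Z=\emptyset$. Then $F\cap Z_n=\emptyset$ for some $n\ge1$. Finite-horizon optima are attained, so there is $\delta>0$ such that, from each state of $F\cap I$, every scheduler leaves $I$ within $n$ steps with probability at least $\delta$. Since $I$ is never re-entered, the expected number of visits to $F\cap I$ is at most $n/\delta$. Splitting the play into excursions until it first visits $F\setminus I$ gives

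$$V(s)\le\frac n\delta\max_{c\in F\cap I}V_F(c)+\max_{c\in F\setminus I}V(c)<\infty,$$

where an empty maximum is $0$. This contradicts $s\in I$.

So there is some $c\in F\cap Z$. Start in $c$ with a memoryless deterministic scheduler that stays in $Z$. By the non-Zeno assumption, every play has infinite reward. Each excursion has finite reward almost surely, so the play almost surely visits $F$ infinitely often.

Hence some state of $F$ reachable under this scheduler is recurrent. Its class lies in $Z\subseteq I$ and contains an infinite path. By the non-Zeno assumption, the class contains a state of positive reward. That state is a pump. ∎

## B Proof of Lemma 6

Let $\Phi_Y$ be the operator $\Phi$ of the operational game, modified to return $Y(\nu)$ at $(\Downarrow,\nu)$ and $0$ at $\bot$. Put

$$\mathrm{op}[C](Y)(\nu)=(\operatorname{lfp}\Phi_Y)(C,\nu).$$

By Lemma 2, $v$ vanishes at final configurations and at $\bot$, so it is a fixed point of $\Phi_0$. Conversely, $\operatorname{lfp}\Phi_0$ is a fixed point of $\Phi$. Thus $v=\operatorname{lfp}\Phi_0$, and it suffices to prove $\mathrm{twp}=\mathrm{op}$.

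For a program $C_2$, define

$$\iota(C,\nu)=(C;C_2,\nu),\qquad\iota(\Downarrow,\nu)=(C_2,\nu).$$

Each action has either one successor, or two non-final successors with different programs. So $\iota$ maps the $a$-successors of $(C,\nu)$ bijectively to those of $(C;C_2,\nu)$, preserving probabilities.

*The inequality $\mathrm{op}\le\mathrm{twp}$.* Let $h_Y$ equal $\mathrm{twp}[C](Y)(\nu)$ at $(C,\nu)$, $Y(\nu)$ at $(\Downarrow,\nu)$, and $0$ at $\bot$. It suffices to show that $h_Y$ is a fixed point of $\Phi_Y$. We check the equation at $(C,\nu)$ by induction on $C$, for all $Y$.

For $C_1;C_2$, put $Y'=\mathrm{twp}[C_2](Y)$. Then $h_Y\circ\iota=h_{Y'}$, so the equation is the induction hypothesis for $C_1$ and $Y'$. For a loop, it is the defining fixed point equation. For all other statements, it is the corresponding row of Definition 11.

*The inequality $\mathrm{twp}\le\mathrm{op}$.* Put $Y'=\mathrm{op}[C_2](Y)$. The function $(\operatorname{lfp}\Phi_Y)\circ\iota$, extended by $0$ at $\bot$, is a fixed point of $\Phi_{Y'}$. Therefore

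$$\mathrm{op}[C_1](\mathrm{op}[C_2](Y))\le\mathrm{op}[C_1;C_2](Y).\tag{3}$$

We now use induction on $C$, for all $Y$. Sequential composition follows from monotonicity, the induction hypothesis, and (3). Atomic statements, choices, and conditionals follow by unfolding $\Phi_Y$ once.

For $C=\mathtt{while}\,(B)\,\{C'\}$, put $J=\mathrm{op}[C](Y)$. Outside $B$ we have $J=Y$. On $B$, the induction hypothesis and (3) give

$$\mathrm{twp}[C'](J)\le\mathrm{op}[C'](J)\le\mathrm{op}[C';C](Y)=J.$$

Park induction yields $\mathrm{twp}[C](Y)\le J$. ∎
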